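# Learning Polytrees with Bounded Parent Sets in Time Subexponential in the Vertex Cover Number

Claude

*Autonomous unpublished manuscript*

## Abstract

POLYTREE LEARNING asks for a highest-scoring Bayesian network whose underlying undirected graph is a forest. Grüttemeier, Komusiewicz, and Morawietz solved it in time exponential in $dp$, where $d$ is the number of variables that may receive parents and $p$ is the maximum parent set size. They asked whether $d$ can be replaced by a smaller parameter, such as the vertex cover number $\tau\le d$ of the superstructure. We show that for constant $p$ this is possible, and that the exponential dependence can be removed as well. For every fixed $p$ there is an $\varepsilon>0$ such that a randomized algorithm finds an optimal polytree in $2^{O(\tau/(\log\tau)^{\varepsilon})}\cdot|I|^{O(1)}$ time, where $|I|$ is the input size and the scores are encoded in binary. The algorithm is a deterministic reduction to the recent subexponential algorithm for the traveling salesperson problem. Independently of that algorithm, we obtain a deterministic $2^{O(p\tau)}\cdot|I|^{O(1)}$-time algorithm and, for fixed $p$, a polynomial kernel for $\tau$. In contrast, already for $p=3$ the problem is W[1]-hard when parameterized by the number of vertex deletions that turn the superstructure into a matching.

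## 1 Introduction

A Bayesian network describes a joint probability distribution by a directed acyclic graph on the variables. In score-based learning, each variable $v$ has a score $f_v(P)$ for each possible parent set $P$, and one looks for a graph of maximum total score. Since inference in general networks is intractable, it is attractive to restrict the search to *polytrees*, the networks whose underlying undirected graph is a forest. Polytrees allow efficient inference [Pearl, 1988]. The best polytree can be found in polynomial time if each variable has at most one parent [Edmonds, 1967; Chow and Liu, 1968]. With two parents, POLYTREE LEARNING is NP-hard [Dasgupta, 1999].

We study how the cost of solving this problem depends on the *superstructure*, the graph of all arcs that occur in a parent set of positive score. A small vertex cover of this graph is a small set of hub variables that take part in every possible dependency. There may be any number of other variables, and each of them may be both a parent and a child of hubs.

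**Related Work.** Let $n$ be the number of variables, let $d$ be the number of *dependent* variables, which have a parent set of positive score, and let $p$ be the maximum size of such a set. Grüttemeier et al. [2021] gave algorithms with running times $3^n\cdot|I|^{O(1)}$ and $5.18^{dp}\cdot|I|^{O(1)}$, and a polynomial kernel for $d$ when $p$ is constant. They also proved W[1]-hardness for $d$ alone, and they proposed the vertex cover number $\tau\le d$ as a smaller parameter to study. Harviainen et al. [2026] obtained the running time $(2+\epsilon)^n\cdot|I|^{O(1)}$ for constant $p$, with a matching lower bound under the Set Cover Conjecture. Other work considers the feedback edge number of the superstructure [Ganian and Korchemna, 2021] and polytrees that are close to branchings [Gaspers et al., 2015].

The algorithms of OpenAI and Anthropic that refute the Exponential Time Hypothesis have changed what one may hope for. Building on them, Koana et al. [2026] and Chen et al. [2026] refuted the Set Cover Conjecture. Jabal Ameli et al. [2026] and Wu et al. [2026] solved the traveling salesperson problem (TSP) in subexponential time, and Kundu et al. [2026] developed subexponential parameterized algorithms. To benefit from these results, one has to reduce to few instances of nearly linear size. A polynomial kernel is not enough.

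**Our Results.** Our main result holds for arbitrary scores encoded in binary.

**Theorem 1.1.** *For every fixed $p$ there is an $\varepsilon>0$ and a randomized algorithm that finds an optimal polytree with probability at least $2/3$ in $2^{O(\tau/(\log\tau)^\varepsilon)}\cdot|I|^{O(1)}$ time.*

Since $\tau\le d\le n$, the running time is also subexponential in $d$ and in $n$. The proof uses the TSP algorithm from the preprint of Jabal Ameli et al. [2026] as a black box (Theorem 4.5). A result of this strength cannot be avoided, because Theorem 1.1 for $p=2$ in turn gives a subexponential TSP algorithm.

Our other results do not use the black box. We give a deterministic $2^{O(p\tau)}\cdot|I|^{O(1)}$-time algorithm and, for fixed $p$, a kernel of size $\tau^{O(p^2)}$. Thus, both positive results of Grüttemeier et al. for small parent sets extend from $d$ to $\tau$. We also show that for fixed $p\ge3$, the deletion distance to any subgraph-closed class of unbounded vertex cover number gives a W[1]-hard problem.

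The difficulty in passing from $d$ to $\tau$ is that the hubs interact through the other variables. When a hub takes $u$ as a parent, $u$ may have to give up its own best parent. This loss is paid only once, however many hubs use $u$. The value of a solution is therefore not a sum over the hubs, as the usual representative-set method requires. We prune partial solutions by a test whose vector space depends on the partial solution being tested. Such a test has no evident bound on the number of survivors. Our main technical step (Lemma 3.3) obtains one from a low-rank matrix over a field of rational functions. The algorithm never constructs this matrix, whose degrees may be exponentially large.

Several ingredients are known. Pruning by exterior algebra goes back to Lovász [1977], Marx [2009], and Fomin et al. [2016]. Encoding weights as degrees is standard for valuated matroids [Dress and Wenzel, 1992]. The container method of Section 4.3, and the idea of combining it with a rank bound, are taken from Koana et al. [2026].

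## 2 Preliminaries

**Problem Definition.** A directed acyclic graph is a *polytree* if its underlying undirected graph is a forest. We write $P^A_v$ for the set of parents of $v$ in $(N,A)$.

> POLYTREE LEARNING
> **Input:** A vertex set $N$, scores $f_v\colon 2^{N\setminus\{v\}}\to\mathbb N_0$ with $f_v(\emptyset)=0$ for all $v\in N$, and an integer $t$.
> **Question:** Is there a polytree $(N,A)$ with $\sum_{v\in N}f_v(P_v^A)\ge t$?

The input $I$ lists only the positive scores, in binary. Let $\operatorname{opt}(I)$ be the maximum score of a polytree. A nonempty parent set of score zero can always be replaced by $\emptyset$. Let $p$ be the maximum size of a parent set of positive score. The superstructure has an arc $(u,v)$ if $f_v(P)>0$ for some $P\ni u$, and $\tau$ is the vertex cover number of its underlying undirected graph. We assume that it has at least one arc. A vertex cover of size at most $2\tau$ can be computed in polynomial time. For parameterized complexity, see Cygan et al. [2015].

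We write $\beta(a,b):=\sum_{i\le b}\binom ai$ and use the standard estimate
$$\beta(qk,qs)\le(3k/s)^{qs}\qquad\text{for integers }q\ge1\text{ and }1\le s\le k.\tag{1}$$

**Polynomials.** Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|\le2n$. We compute with polynomials over $\mathbb F$ modulo the squares of all variables. In characteristic two, this commutative ring is the exterior algebra. A product of linear forms is nonzero if and only if the forms are linearly independent. In particular, every linear form has square zero. A product of nonzero polynomials in disjoint sets of variables is nonzero. The polynomials of degree at most $b$ in $a$ variables form a space of dimension $\beta(a,b)$.

We use a variable $y_v$ for each vertex $v$. The *arc polynomial* of $(N,A)$ is $\prod_{(u,v)\in A}(y_u+y_v)$. By the usual representation of graphic matroids, it is nonzero if and only if $(N,A)$ is a polytree.

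If $F=F_0+y_uF_1$, where $F_0$ and $F_1$ do not contain $y_u$, we set $\partial_uF:=F_1$. For a vertex set $B$, let $\partial_B$ be the composition of all $\partial_u$ with $u\in B$. Factors that do not contain $y_u$ commute with $\partial_u$. Moreover,
$$\partial_u\big((y_u+y_v)F\big)=F_0+y_vF_1.\tag{2}$$
Hence, applying $\partial_u$ to an arc polynomial contracts an arbitrary arc at $u$, provided that $u$ has one.

**Greedy Bases.** Consider a finite family whose members have vectors and pairwise distinct weights. Its *greedy basis* consists of the members whose vector is not in the span of the vectors of heavier members. It can be computed by Gaussian elimination.

A subfamily *represents* the family if, for every threshold, its members above the threshold span the same space as all members above the threshold. The greedy basis represents the family, and a representing subfamily has the same greedy basis as the whole family. Representation is transitive. It is preserved under unions, under applying one linear map to all vectors, and under adding one constant to all weights.

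## 3 Representative Families for a Vertex Cover

Throughout this section, $C$ is a vertex cover of the superstructure, $k:=|C|$, and $q:=(p+3)^2$. The vertices of $U:=N\setminus C$ are the *outside vertices*. Their parent sets of positive score lie in $C$.

### 3.1 Defaults and Deviations

For each $u\in U$, fix a vertex $z_u\in C$ that maximizes $b_u:=f_u(\{z_u\})$. We call $\{z_u\}$ the *default* of $u$, even if $b_u=0$. A *choice* is a pair $(v,P)$ of one of the following two kinds, and $v$ is its *head*.

- A *cover choice* has $v\in C$ and $f_v(P)>0$. Its gain is $f_v(P)$.
- A *deviation* has $v\in U$ and $P\ne\{z_v\}$, where $f_v(P)>0$ or $P=\emptyset$. Its gain is $f_v(P)-b_v$.

A *selection* is a set $X$ of choices with distinct heads. We write $X_C$ for its cover choices and $X_U$ for its deviations. Let $V(X)$ be the set of outside vertices that occur as parents in $X_C$.

In the graph $D(X)$, every head receives its chosen parent set, every other outside vertex receives its default, and every other cover vertex receives $\emptyset$. We call $X$ *feasible* if $D(X)$ is a polytree. The score of $D(X)$ is $\sum_{u\in U}b_u$ plus the total gain of $X$. Thus, a feasible selection of maximum gain yields an optimal polytree.

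To break ties, number the choices $e_1,\dots,e_a$ and set $w(e_i):=2^{a+1}\operatorname{gain}(e_i)-2^i$. Distinct sets of choices have distinct total weights, and a set of larger gain has larger weight. Let $X^*$ be the feasible selection of maximum weight. Let $U^*$ consist of $V(X^*)$ and the heads of $X^*_U$.

**Lemma 3.1.** *In $D(X^*)$, every vertex of $U^*\setminus V(X^*)$ has at least two parents, and at most $k-1$ outside vertices have at least two parents. In particular, $|U^*|\le(p+1)k$.*

*Proof.* A vertex $u\in U^*\setminus V(X^*)$ has no children. If it had at most one parent, its deviation would have negative weight. Returning $u$ to its default would then give a heavier feasible selection. If $j$ outside vertices have at least two parents, they induce together with $C$ a forest with at least $2j$ arcs. Hence $2j\le k+j-1$. Finally, $|V(X^*)|\le pk$. ∎

### 3.2 An Exchange Lemma

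Let $r:=(p+2)k$. Choose distinct elements $\alpha_v\in\mathbb F$ for $v\in N$, take new variables $\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_r$, and define the *markers*
$$h_v:=\sum_{i=1}^r\alpha_v^{i-1}\xi_i,\qquad m_v:=\sum_{i=1}^r\alpha_v^{i-1}\eta_i .$$
By the Vandermonde determinant, a product of at most $r$ distinct markers of each kind is nonzero. A product with a repeated marker is zero.

For a choice $(v,P)$, let $\sigma(v,P):=\prod_{u\in P}(y_u+y_v)$. For $u\in U$, let $\ell_u:=y_u+y_{z_u}$. For a selection $X$ and a set $Z\subseteq U$, define
$$\Phi(X):=\prod_{u\in V(X)}m_u\prod_{(v,P)\in X}h_v\,\sigma(v,P)\prod_{\substack{u\in U\\u\text{ not a head in }X}}\ell_u,
\qquad\Phi_Z(X):=\partial_{U\setminus Z}\Phi(X).$$
So $\Phi(X)$ is the arc polynomial of $D(X)$ multiplied by markers. Intuitively, $\Phi_Z(X)$ records how $D(X)$ connects the vertices of $C\cup Z$. The markers allow us to keep $X$ away from other outside vertices that the rest of a solution needs.

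**Lemma 3.2.** *Let $S\subseteq X^*_C$ and $Z:=V(S)$. Let $X$ consist of $S$ and the deviations of $X^*$ with head in $Z$. Then $\Phi_Z(X)$ is not in the span of the polynomials $\Phi_Z(X')$ of the selections $X'$ with $w(X')>w(X)$.*

*Proof.* Let $R:=X^*\setminus X$, $B:=U^*\setminus Z$, and $B':=U\setminus U^*$. All outside heads of $R$ lie in $B$. Define
$$G:=\prod_{(v,P)\in R}\sigma(v,P)\prod_{\substack{u\in B\\u\text{ not a head in }R}}\ell_u,
\qquad
\Gamma:=\partial_BG\cdot\prod_{(v,P)\in R_C}h_v\prod_{u\in B}h_um_u .$$
The polynomial $G$ contains no $y_u$ with $u\in B'$. It suffices to show that $\Phi_Z(X')\Gamma=0$ for all heavier $X'$ and that $\Phi_Z(X)\Gamma\ne0$.

Let $X'$ be any selection. If $X'$ shares a head with $R_C$, or has a head in $B$, or satisfies $V(X')\cap B\neq\emptyset$, then a marker repeats and $\Phi_Z(X')\Gamma=0$. Assume that none of these happens. Then $X'$ is disjoint from $R$, and $X'\cup R$ is a selection. Let
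$$G':=\prod_{(v,P)\in X'}\sigma(v,P)\prod_{\substack{u\in U\setminus B\\u\text{ not a head in }X'}}\ell_u .$$
This polynomial contains no $y_u$ with $u\in B$. The arc polynomial of $D(X')$ is $G'\prod_{u\in B}\ell_u$, and that of $D(X'\cup R)$ is $G'G$. Since $\partial_u\ell_u=1$, the polynomial $\Phi_Z(X')\Gamma$ equals a product of markers times
$$\partial_{B'}G'\cdot\partial_BG=\partial_{U\setminus Z}(G'G).\tag{3}$$
If $w(X')>w(X)$, then $X'\cup R$ is heavier than $X^*$ and hence infeasible. Thus $G'G=0$.

Now let $X'=X$, which satisfies the assumption above. The markers are distinct, and there are at most $k+|U^*|\le r$ of each kind. So their product is nonzero. Furthermore, $G'G$ is the arc polynomial of the polytree $D(X^*)$. By Lemma 3.1, every outside vertex has a neighbor in this polytree, and all its neighbors lie in $C$. By (2), the operator $\partial_{U\setminus Z}$ contracts one arc at each vertex of $U\setminus Z$. Contracting arcs of a forest gives a forest, so (3) is nonzero. ∎

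### 3.3 Pruning the Cover Choices

Let $1\le s\le k$ and $\mu:=\beta((4p+5)k,qs)$. We define families $\Delta_0,\dots,\Delta_s$ of sets of cover choices, starting with $\Delta_0:=\{\emptyset\}$.

For $j\ge1$, let $\mathcal C_j$ contain all selections of size $j$ that arise by adding a cover choice to a member of $\Delta_{j-1}$. A *completion* of $T\in\mathcal C_j$ is a selection $X$ with $X_C=T$ and $|X_U|\le pj$. Let $\mathcal X_j$ be the family of all completions of all members of $\mathcal C_j$.

> A set $S\in\mathcal C_j$ belongs to $\Delta_j$ if the greedy basis of $\mathcal X_j$, taken with the weights $w$ and the vectors $\Phi_{V(S)}(\cdot)$, contains a completion of $S$.

Different sets $S$ are tested with different vectors. Nevertheless, only few of them pass.

**Lemma 3.3.** *For all $j\le s$, we have $|\Delta_j|\le\mu$.*

*Proof.* Let $j\ge1$. We construct a nonsingular matrix with rows and columns indexed by $\Delta_j$, and we show that its rank is at most $\mu$.

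*The matrix.* For each $S\in\Delta_j$, fix a completion $X_S$ that witnesses its membership. There is an $\mathbb F$-linear functional $\varphi_S$ on the polynomial ring with $\varphi_S(\Phi_{V(S)}(X_S))=1$ and $\varphi_S(\Phi_{V(S)}(X))=0$ for all heavier $X\in\mathcal X_j$.

Each $\Phi_Z(X)$ is homogeneous of degree $|X|$ in the variables $\xi_i$. We may therefore compose $\varphi_S$ with the projection onto $\xi$-degree $|X_S|$ without losing these properties. Afterwards, $\varphi_S(\Phi_{V(S)}(X))=0$ also holds for every selection with $|X_C|=j$ and $|X_U|>pj$.

Extend the scalars to the field $\mathbb F(x)$ of rational functions in an ordinary indeterminate $x$. For $T,S\in\Delta_j$, define
$$M[T,S]:=\sum_{X:\,X_C=T}x^{w(X)}\,\varphi_S\big(\Phi_{V(S)}(X)\big),$$
where the sum ranges over all selections with cover choices $T$. In column $S$, the diagonal entry has degree exactly $w(X_S)$. Since the weights are distinct, all other entries of this column have smaller degree. Hence, the product of the diagonal entries is the unique term of maximum degree in the Leibniz expansion of $\det M$. So $M$ is nonsingular.

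*The rank.* For $u\in U$, let
$$\omega_u:=\sum_{\text{deviations }(u,Q)}x^{w(u,Q)}\sigma(u,Q),\qquad g_u:=\ell_u+h_u\omega_u .$$
In a selection, each outside vertex independently takes its default or one deviation. Therefore
$$\sum_{X:\,X_C=T}x^{w(X)}\Phi(X)=\Big(x^{w(T)}\prod_{u\in V(T)}m_u\prod_{(v,P)\in T}h_v\,\sigma(v,P)\Big)\prod_{u\in U}g_u.\tag{4}$$

Let $\bar\omega_u$ arise from $\omega_u$ by substituting $y_{z_u}$ for $y_u$. It has degree at most $p$ and contains only variables $y_v$ with $v\in C$. We have $\omega_u+\bar\omega_u=\ell_u\,\partial_u\omega_u$. Together with $\ell_u^2=h_u^2=0$, this gives
$$(\ell_u+h_u\bar\omega_u)\,g_u=h_u\ell_u(\omega_u+\bar\omega_u)=0 .$$
Equivalently,
$$y_u\,g_u=(y_{z_u}+h_u\bar\omega_u)\,g_u .$$
Thus, (4) remains true if we replace, inside the parentheses, every $y_u$ with $u\in U$ by $y_{z_u}+h_u\bar\omega_u$. Let $\Psi(T)$ be the resulting content of the parentheses.

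The polynomial $\Psi(T)$ contains only the variables $\xi_i$, $\eta_i$, and $y_v$ with $v\in C$. These are $k+2r\le(4p+5)k$ variables. It is a scalar times a product of at most $(p+1)j$ markers and at most $pj$ factors of degree at most $p+1$. Its degree is therefore at most $(p+1)^2j\le qs$. Hence, all $\Psi(T)$ lie in one $\mathbb F(x)$-space of dimension at most $\mu$. Finally,
$$M[T,S]=\varphi_S\Big(\partial_{U\setminus V(S)}\Big(\Psi(T)\prod_{u\in U}g_u\Big)\Big).$$
So row $T$ of $M$ is the image of $\Psi(T)$ under a linear map that does not depend on $T$. Consequently, $M$ has rank at most $\mu$. ∎

**Lemma 3.4.** *The families $\Delta_0,\dots,\Delta_s$ can be computed in $(\mu|I|)^{O(1)}$ time. Each $\Delta_j$ has at most $\mu$ members and contains all $j$-element subsets of $X^*_C$.*

*Proof. Correctness.* The size bound is Lemma 3.3. By induction, a $j$-element set $S\subseteq X^*_C$ lies in $\mathcal C_j$. The selection $X$ of Lemma 3.2 has at most $|V(S)|\le pj$ deviations, so it is a completion of $S$. That lemma shows that it belongs to the greedy basis.

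*Running time.* We have $|\mathcal C_j|\le\mu|I|$. Fix $S,T\in\mathcal C_j$ and let $Z:=V(S)$. It suffices to compute a subfamily that represents the completions of $T$ with respect to $\Phi_Z$. The union of these subfamilies over all $T$ has the same greedy basis as $\mathcal X_j$.

Let $Z':=Z\cup V(T)$. For a completion $X$ of $T$, the polynomial $\Phi(X)$ consists of a fixed factor for $T$ and one factor $\ell_u$ or $h_u\sigma(u,Q)$ for each $u\in U$. If $u\notin Z'$, then $y_u$ occurs only in the factor of $u$, and we apply $\partial_u$ directly to this factor.

Starting from the factor for $T$, we process the outside vertices one at a time. We extend every stored partial completion by the default and by each deviation of the current vertex. Then, for each number $i\le pj$ of deviations, we keep only the greedy basis with respect to the products formed so far. At the end we apply $\partial_{Z'\setminus Z}$. Every step preserves representation.

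All products use at most $k+2pj+2r\le(4p+5)k$ variables. Their degree is at most $(2p+1)j+2pj+(p+1)pj\le qs$, where the three terms account for $T$, the defaults in $Z'$, and the deviations. Thus, all linear algebra takes place in dimension at most $\mu$. The weights are only added and compared. ∎

### 3.4 Covers without Outside Parents

Call $C$ *closed* if no cover choice has a parent in $U$. In this case the usual pruning works, and it handles the deviations as well.

**Lemma 3.5.** *Let $C$ be closed, let $1\le s\le2k$, and let $\mu':=\beta(3k,(p+1)s)$. In $(\mu'|I|)^{O(1)}$ time one can compute families $\Delta'_0,\dots,\Delta'_s$ such that $\Delta'_j$ consists of at most $\mu'$ sets of $j$ choices and contains all $j$-element subsets of $X^*$.*

*Proof.* By Lemma 3.1, we have $|X^*|\le2k$, and we may discard all deviations with fewer than two parents. Define the markers $h_v$ with $2k$ in place of $r$. Set $\psi(v,P):=h_v\sigma(v,P)$ for a cover choice and $\psi(u,Q):=h_u\partial_u\sigma(u,Q)$ for a deviation. Let $\psi(X):=\prod_{e\in X}\psi(e)$.

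Outside vertices with their default are leaves of $D(X)$. Deleting them and contracting one arc at every other outside vertex neither creates nor destroys a cycle, where parallel arcs count as a cycle. Hence $\psi(X)\ne0$ implies that $X$ is a feasible selection, and $\psi(X^*)\ne0$.

Let $\Delta'_0:=\{\emptyset\}$. Let $\Delta'_j$ be the greedy basis, with respect to $\psi$ and $w$, of all $j$-element sets that extend a member of $\Delta'_{j-1}$. The vectors have $3k$ variables and degree at most $(p+1)s$. This gives the bounds on size and time.

Suppose that $S\subseteq X^*$ is a smallest subset that is missing. Then $\psi(S)$ is a linear combination of vectors $\psi(T)$ of heavier sets. Multiplying by $\psi(X^*\setminus S)$ shows that $\psi(T)\psi(X^*\setminus S)\ne0$ for one such $T$. This $T$ is disjoint from $X^*\setminus S$, since otherwise a marker repeats. Their union is then a feasible selection heavier than $X^*$, a contradiction. ∎

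The following operation links the last two lemmas. For a set $E$ of cover choices, let $I[E]$ be the instance in which the scores of all other cover choices are set to zero. No polytree has a larger score in $I[E]$ than in $I$. If $X^*_C\subseteq E$, then $\operatorname{opt}(I[E])=\operatorname{opt}(I)$. Let $W(E)$ consist of $C$ and all parents that occur in $E$. Then $W(E)$ is a closed vertex cover for $I[E]$, and $|W(E)|\le k+p|E|$.

## 4 Vertex Cover Number and Small Parent Sets

Fix a vertex cover $C$ of size $k\le2\tau$. We apply Lemma 3.4 with three values of $s$. The value $s=k$ gives an FPT algorithm, $s=1$ gives a kernel, and a value slightly below linear in $k$ gives Theorem 1.1.

### 4.1 An FPT Algorithm

**Theorem 4.1.** *POLYTREE LEARNING can be solved deterministically in $2^{O(p\tau)}\cdot|I|^{O(1)}$ time.*

*Proof.* Apply Lemma 3.4 with $s=k$, where $\mu\le2^{(4p+5)k}$. One of the computed sets is $X^*_C$. For each computed set $E$, apply Lemma 3.5 to $I[E]$ with the cover $W(E)$ and $s=2|W(E)|$. Since $|W(E)|\le(p+1)k$, we have $\mu'\le2^{3(p+1)k}$. One of the resulting sets is an optimal selection for $I[E]$. We test all of them for feasibility and return the best polytree found. ∎

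### 4.2 Problem Kernelization

**Theorem 4.2.** *For every fixed $p$, POLYTREE LEARNING admits a kernel of size $\tau^{O(p^2)}$.*

*Proof. Computation of the reduced instance.* Lemma 3.4 with $s=1$ gives a set $E\supseteq X^*_C$ of at most $(3k)^q$ cover choices. Pass to $I[E]$ and mark all vertices of $W(E)$. For each $Q\subseteq C$ with $2\le|Q|\le p$, also mark $k$ vertices $u\notin W(E)$ with the largest values $f_u(Q)-b_u$, or all such vertices if there are fewer. Delete every unmarked vertex $u$ and subtract $b_u$ from $t$. There remain $(3k)^{O(p^2)}$ vertices and positive scores.

*Correctness.* Every polytree of the reduced instance can be extended by attaching the deleted vertices with their defaults. Conversely, take the optimal selection of $I[E]$ for the cover $C$. The vertices outside $W(E)$ have no children. By Lemma 3.1, at most $k-1$ of them deviate, each with at least two parents.

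Suppose that an unmarked vertex $u$ deviates to $Q$. Then one of the $k$ vertices marked for $Q$, say $u'$, has its default. Giving $Q$ to $u'$ and the default to $u$ yields a polytree of at least the same score. By repeating this, we reach an optimal polytree in which all deleted vertices have their defaults.

*Size of the numbers.* Given a vector in $\mathbb Q^a$ and an integer $L$, the algorithm of Frank and Tardos [1987] computes in polynomial time an integer vector with entries of $O(a^3+a^2\log L)$ bits. The inner products of the two vectors with any integer vector of $\ell_1$-norm below $L$ have the same sign. We apply it to the remaining positive scores and $t$, where $L$ is the number of remaining vertices plus two. ∎

### 4.3 A Subexponential Algorithm

The next lemma is a variant of the container lemma of Koana et al. [2026, Lemma 3.1]. We include a proof because our families need not be closed under taking subsets.

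**Lemma 4.3.** *Let $X$ be an unknown subset of a ground set. For $0\le j\le s$, let $\Delta_j$ be a given family of $j$-element sets that contains all $j$-element subsets of $X$. Let $b$ be a positive integer with $|\Delta_s|<b^s$. In polynomial time one can list $\sum_{j<s}|\Delta_j|$ sets of size at most $s(b+1)$, one of which contains $X$.*

*Proof.* Let $\nu(S)$ be the number of members of $\Delta_s$ that contain $S$. For each $S\in\Delta_0\cup\dots\cup\Delta_{s-1}$, output
$$K(S):=S\cup\{e\notin S:\nu(S\cup\{e\})>\nu(S)/b\}.$$
Since $\sum_{e\notin S}\nu(S\cup\{e\})\le s\,\nu(S)$, we have $|K(S)|\le s+sb$.

If $|X|<s$, then $X\subseteq K(X)$. Otherwise, suppose that no output contains $X$. Start from $S=\emptyset$ and add an element of $X\setminus K(S)$ to $S$, $s$ times. Each step divides $\nu(S)$ by at least $b$. We end with an $s$-element set $S\subseteq X$ such that $\nu(S)<1$. This contradicts $S\in\Delta_s$. ∎

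**Theorem 4.4.** *Let $p$ be fixed, let $1\le s\le k$, and let $\lambda:=3k/s$. In $\lambda^{O(s)}\cdot|I|^{O(1)}$ time one can deterministically compute instances $I_i$ and integers $o_i$ such that*
$$\operatorname{opt}(I)=\max_i\big(\operatorname{opt}(I_i)+o_i\big).$$
*Each $I_i$ has maximum parent set size at most $p$ and has at most $k\lambda^{O(1)}$ vertices and positive scores. A polytree of $I_i$ can be extended in polynomial time to a polytree of $I$ whose score is larger by at least $o_i$.*

*Proof.* By (1), we have $\mu\le\lambda^{qs}$. Apply Lemma 3.4 and then Lemma 4.3 with $b=\lfloor\lambda^q\rfloor+1$. This lists $\lambda^{O(s)}$ sets $E$ of at most $3k\lambda^q$ cover choices. One of them contains $X^*_C$.

For each listed $E$, consider $I[E]$ with its closed cover $W:=W(E)$. Since $\lambda\ge3$ and $p$ is fixed, we have $|W|\le k\lambda^{O(1)}$. By (1), the bound of Lemma 3.5 for this cover satisfies $\mu'\le(3|W|/s)^{qs}\le\lambda^{O(s)}$. Lemmas 3.5 and 4.3 therefore list $\lambda^{O(s)}$ sets $K$ of at most $k\lambda^{O(1)}$ choices. One of them contains the optimal selection of $I[E]$ for the cover $W$.

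For each pair $(E,K)$ we output an instance. Its vertex set $N'$ consists of $W$ and the heads of $K$. It retains only the scores of the choices in $K$ and of the defaults of the vertices in $N'\setminus W$. Its integer is $\sum_{u\notin N'}b_u$.

Every polytree on $N'$ extends to $N$ by attaching the missing vertices as leaves with their defaults. For the right pair $(E,K)$, an optimal polytree of $I$ arises in this way, and all its scores on $N'$ are retained. ∎

We solve the small instances with the following result.

**Theorem 4.5** (Jabal Ameli et al. [2026, Theorem 1.2]). *Given a directed graph with $a$ vertices and nonnegative integer arc costs in binary, a randomized algorithm finds a minimum-cost Hamiltonian cycle with constant probability, in time $2^{O(a\log\log a/(\log a)^{1/36})}$ times a polynomial in the input size.*

We call the vertices of this graph *cities* and its Hamiltonian cycles *tours*. The reduction lets a tour walk around the polytree.

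**Lemma 4.6.** *Finding an optimal polytree in an instance with $n$ vertices and $m$ positive scores reduces in polynomial time to finding a minimum-cost tour on at most $2n+pm+1$ cities.*

*Proof. Construction.* Add a vertex $\rho$. An *option* is a pair $(v,P)$ with $f_v(P)>0$, or a pair $(v,\{\rho\})$ with $v\in N$ and score zero. Giving the parent $\rho$ to one source in each component turns a polytree on $N$ into a connected polytree on $N\cup\{\rho\}$. Conversely, deleting $\rho$ preserves the score. So it suffices to find a best connected polytree made of options.

Create a city $v$ for every $v\in N\cup\{\rho\}$, and a city $(e,u)$ for every option $e=(v,P)$ and every $u\in P$. The *class* of $u$ consists of the city $u$ and all cities $(e,u)$. Let $\pi$ be a permutation of the cities whose cycles are the classes. For an option $e=(v,\{u_1,\dots,u_j\})$, let $\gamma_e$ be the cyclic permutation $(v,(e,u_1),\dots,(e,u_j))$.

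The graph has the arc $c\to\pi(c)$ for every city $c$ with $\pi(c)\ne c$. For every option $e$ and every city $c$ on $\gamma_e$, it also has the arc $c\to\pi(\gamma_e(c))$. Let $L$ exceed the sum of all scores. For $e=(v,P)$, the arc $v\to\pi(\gamma_e(v))$ costs $L|P|-f_v(P)$. All other arcs cost zero.

*Correctness.* Write the successor map of a tour as $\pi\circ\gamma$. The permutation $\gamma$ maps each city $c$ to itself or to some $\gamma_e(c)$. Two cycles $\gamma_e$ intersect only if they have the same head, and then only in this head. Hence $\gamma$ is the product of the $\gamma_e$ over a set $Y$ of options with distinct heads.

If the options of $Y$ have $a$ arcs in total, the tour costs $La$ minus the score of $Y$. The tour moves between two classes only if their vertices occur in a common option of $Y$. So the arcs of $Y$ connect $N\cup\{\rho\}$. Thus $a\ge n$, with equality if and only if $Y$ is a connected polytree.

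Conversely, let $Y$ be a connected polytree. Multiplying a permutation by a cycle whose entries lie in distinct cycles of that permutation merges these cycles into one. Multiply $\pi$ by the $\gamma_e$ with $e\in Y$, one at a time. Since $Y$ is a forest, the cycles of the current product always correspond to the components formed by the options used so far. At the end there is a single cycle, which is a tour.

A connected polytree exists, namely the star at $\rho$, and every score lies in $[0,L)$. Therefore, the minimum-cost tours correspond exactly to the connected polytrees of maximum score. ∎

*Proof of Theorem 1.1.* For bounded $k$ we use Theorem 4.1. Otherwise, we apply Theorem 4.4, translate every $I_i$ by Lemma 4.6, and solve it by Theorem 4.5. We return the best polytree obtained. It suffices that the call for one instance attaining the maximum succeeds. So a constant number of repetitions gives success probability $2/3$.

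There is a constant $c\ge1$, depending only on $p$, such that each graph has at most $k\lambda^c$ cities. Let $\theta:=1/(72c)$ and $s:=\lceil k/(\log k)^\theta\rceil$. Then $\lambda\le3(\log k)^\theta$, and each graph has $O(k(\log k)^{1/72})$ cities. One call takes
$$2^{O(k\log\log k/(\log k)^{1/72})}\cdot|I|^{O(1)}$$
time. The number of calls and the time to generate them are bounded by
$$\lambda^{O(s)}\cdot|I|^{O(1)}=2^{O(k\log\log k/(\log k)^{\theta})}\cdot|I|^{O(1)}.$$
Since $\tau\le k\le2\tau$, the theorem follows with $\varepsilon:=\theta/2$. ∎

We remark that TSP is a special case with $p=2$ and linearly many vertices. Split one city into a start and an end, and give each city $u$ a companion $u'$. For each arc $(u,v)$, let $f_v(\{u,u'\})$ be a sufficiently large number minus the cost of the arc. Two cities cannot choose the same predecessor, as this would create a cycle of length four. So if a tour exists, the optimal polytrees encode the optimal tours.

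## 5 Parameters Below the Vertex Cover Number

The bound on $p$ cannot be dropped, since the problem is W[1]-hard for $d\ge\tau$ [Grüttemeier et al., 2021]. We now show that the vertex cover cannot be relaxed either.

**Theorem 5.1.** *POLYTREE LEARNING with $p=3$ is W[1]-hard when parameterized by the number of vertex deletions that turn the superstructure into a matching.*

*Proof.* We reduce from MULTICOLORED CLIQUE with nonempty color classes $V_1,\dots,V_\kappa$ and $\kappa\ge3$. This problem is W[1]-hard for $\kappa$ [Cygan et al., 2015].

We first write it as a system of constraints. For all $i\ne j$, take variables $x_{ij}$ and $x'_{ij}$ with domain $V_i$. For $i<j$, require that $x_{ij}$ and $x_{ji}$ are adjacent. For $i\ne j$, require $x_{ij}=x'_{ij}=x'_{ij^+}$, where $j^+$ follows $j$ in a cyclic order of $\{1,\dots,\kappa\}\setminus\{i\}$. The system is satisfiable if and only if a multicolored clique exists. It has $\nu=O(\kappa^2)$ variables and $g=O(\kappa^2)$ constraints. Every constraint has at most three variables, and every variable occurs in exactly two constraints.

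Create a vertex $z$. For each variable $x$ and each value $a$ of $x$, create a *pair* of vertices $x_a^1,x_a^2$ and set $f_{x_a^1}(\{x_a^2,z\}):=1$. Assign $x^1_a$ to the first constraint of $x$ and $x^2_a$ to the second. For each constraint, create vertices $c,c'$ and set $f_{c'}(\{c,z\}):=\nu+1$. For each tuple that satisfies the constraint, set $f_c(P):=\nu+1$, where $P$ contains the assigned vertices of the values in the tuple. All other scores are zero. If $L$ is the number of pairs, let $t:=2g(\nu+1)+L-\nu$. Deleting $z$ and all vertices $c,c'$ leaves a matching.

$(\Rightarrow)$ Given a satisfying assignment, let every $c$ take its tuple and every $c'$ take $\{c,z\}$. Let all pairs take their scoring parent set, except for the $\nu$ pairs of the assignment. The vertices of these $\nu$ pairs are leaves, and the other pairs form pendant paths at $z$. This is a polytree of score $t$.

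$(\Leftarrow)$ In a polytree of score at least $t$, every $c$ and every $c'$ scores $\nu+1$, and at most $\nu$ pairs score zero. A pair that contains a parent of some $c$ scores zero, since otherwise there is a cycle through $z$, this pair, $c$, and $c'$. Every variable has at least one such pair, so it has exactly one. Hence, both constraints of a variable use the same value, and the system is satisfiable. ∎

**Corollary 5.2.** *Let $p\ge3$ be a fixed bound on the parent set size, and let $\mathcal G$ be a nonempty graph class closed under taking subgraphs. Parameterize POLYTREE LEARNING by the vertex deletion distance of the superstructure to $\mathcal G$. If $\mathcal G$ has bounded vertex cover number, the problem has a polynomial kernel and a randomized subexponential parameterized algorithm. Otherwise, it is W[1]-hard.*

*Proof.* In the first case, $\tau$ exceeds the parameter by at most a constant, and Theorems 4.2 and 1.1 apply. In the second case, $\mathcal G$ contains every matching, and Theorem 5.1 applies. ∎

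## 6 Conclusion

For bounded parent sets, the superpolynomial part of the cost of learning an optimal polytree depends only on the vertex cover number of the superstructure, and it does so subexponentially. The saving in Theorem 1.1 is asymptotic, and we make no claim about its practical use.

Two questions remain. First, our kernel has exponent $O(p^2)$, whereas the known kernel for $d$ has exponent $O(p)$. Is the square necessary? Second, can the rank argument of Lemma 3.3 be extended to instances in which only few vertices may take two or more parents, while the single-parent scores are unrestricted? In that setting, one choice can trigger a long chain of deviations, which our exchange lemma does not cover.
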